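# Understanding PDHG at a Fixed Step Size via Elliptic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Taylor expansion of the primal-dual hybrid gradient (PDHG) algorithm produces two terms of the order of the step size $s$: a pair of coupled corrections, and an inertial term with negative mass. The high-resolution equations of Li and Shi keep the corrections and discard the inertia. We make the opposite choice, which gives a well-posed boundary value problem on the half-line. For arbitrary closed convex objectives and every step size with $s\|F\|\le1$, where $F$ is the coupling operator, we prove that PDHG stays within $14$ times the length of its first step from the solution, forever. It also stays within $8$ first steps of the exact proximal point method. No smoothness, small step size or saddle point is needed. Any other coefficient of inertia destroys the estimate, and so does replacing the subdifferentials by general monotone operators. As a consequence, on each fixed problem the three dynamics have the same polynomial worst-case convergence rates, including the leading constant. The first-step estimate extends to the proximal extragradient and optimistic gradient methods.

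## 1 Introduction

The generalized Lasso, total-variation denoising and basis pursuit all minimize a sum $f(x)+g(Fx)$ with a nonsmooth term. Conjugating $g$ gives the saddle-point problem
$$\min_x\max_y\ \Phi(x,y)=f(x)+\langle Fx,y\rangle-g^\star(y).$$
A standard method for it is the PDHG algorithm [6]:
$$x_{k+1}=\operatorname{prox}_{sf}(x_k-sF^\top y_k),\qquad y_{k+1}=\operatorname{prox}_{sg^\star}\big(y_k+sF(2x_{k+1}-x_k)\big).$$
Write $z=(x,y)$ and $h(z)=f(x)+g^\star(y)$, and set
$$S=\begin{pmatrix}0&F^\top\\-F&0\end{pmatrix},\qquad G=\partial h+S,\qquad P=\begin{pmatrix}I&-sF^\top\\-sF&I\end{pmatrix}.$$
The saddle points are the zeros of $G$. As observed in [10], PDHG reads
$$P(z_{k-1}-z_k)\in sGz_k.\tag{1.1}$$
Replacing $P$ by $I$ gives the proximal point method $p_k=(I+sG)^{-1}p_{k-1}$, each step of which requires solving a coupled saddle-point problem.

For smooth objectives, Li and Shi [11] expand (1.1) in powers of $s$ and reach
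$$-\tfrac s2\ddot Z+P\dot Z+GZ=0.\tag{1.2}$$
They treat (1.2) as overdamped, delete its first term, and study $P\dot Z+GZ=0$. The off-diagonal blocks of $P$ are their *$x$-correction* and *$y$-correction*. This derivation raises two questions.

> - What happens if the inertial term is kept and the corrections are deleted?
> - Does the resulting equation describe PDHG on nonsmooth problems, at a step size that is not small?

Earlier approximation results do not answer them. The $O(s^r)$-resolution equations of Lu [12] match one step of an algorithm on a smooth problem as $s\to0$. Related smooth models appear in [7, 19], and [14] gives one-step comparisons of extragradient and optimistic methods with the proximal point method. For nonsmooth $G$, the classical distance bound between $p_k$ and the flow $\dot Z+GZ\ni0$ is $s\sqrt k\,\operatorname{dist}(0,Gz_0)$, which grows with $k$ [15]. Asymptotic equivalence of these two is known for square-summable step sizes, or when the operator is a subdifferential [1, 8]. It fails for saddle-point problems at a constant step size.

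### 1.1 Negative mass and the two corrections

We study
$$-\tfrac s2\ddot Z+\dot Z+GZ\ni0,\qquad Z(0)=z_0,\qquad \sup_{t\ge0}\|\dot Z(t)\|<\infty.\tag{1.3}$$
Because the mass is negative, the fast mode grows like $e^{2t/s}$. The condition at infinity excludes this mode and takes the place of an initial velocity. Problems of this type are called elliptic regularizations, and their theory for monotone operators is classical [18]. For smooth $G$, the formal substitution $\ddot Z\approx\nabla G(Z)\,GZ$ turns (1.3) into Lu's $O(s)$-resolution equation for the proximal point method.

The corrections can be removed because they act as time shifts. The update of $x_k$ uses $y_{k-1}$, and the update of $y_{k-1}$ uses an extrapolated guess of $x_k$. Thus $(x_k,y_{k-1})$ nearly obeys a fully implicit scheme. We undo the extrapolation exactly by a geometric average of the dual updates, and use convexity to control the cost of averaging.

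### 1.2 Overview of contributions

1. If $s\|F\|\le1$ and all three dynamics start from $z_0\in\operatorname{dom}G$, then (Theorem 4.4)
$$\sup_{k}\|z_k-p_k\|\le8\|z_1-z_0\|,\qquad \sup_{k}\|z_k-Z(ks)\|\le14\|z_1-z_0\|.$$
The bounds contain no Lipschitz constant and no distance to a solution. Restarted at the $n$th iterate of a solvable problem, they are $O(n^{-1/2})$ with $s$ held fixed.

2. The coefficient $s/2$ is the only one that works, with or without the corrections (Proposition 3.1). The estimates are false for general monotone operators, even linear ones (Proposition 4.5).

3. If the worst-case error of one of the three dynamics on a given problem is asymptotic to $\ell k^{-q}$, then so are the other two, with the same $\ell$ and $q$ (Theorem 5.2). In this sense, splitting the proximal step costs nothing asymptotically.

4. Li and Shi propose relating PDHG to the extragradient and optimistic methods through differential equations. We show that these methods also stay within a bounded number of first steps of the solution of (1.3) (Theorem 6.1).

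## 2 Preliminaries

All spaces are real Hilbert spaces, $F$ is bounded and linear, and $f,g^\star$ are proper, lower semicontinuous and convex. Hence $G$ is maximal monotone. Standard facts about such operators are taken from [2].

We write $\Delta z_k=z_k-z_{k-1}$ and $\|z\|_P^2=\langle Pz,z\rangle$. Multiplying $f,g^\star,F$ by $s$ and setting $u(t)=Z(st)$ reduces everything to $s=1$. **All proofs except that of Proposition 3.1 use this normalization.**

For a maximal monotone $A$, write $v\in A^\varepsilon w$ if $\langle v-v',w-w'\rangle\ge-\varepsilon$ whenever $v'\in Aw'$ [3]. A vector $c$ is an *$\varepsilon$-subgradient* of $h$ at $w$ if $h\ge h(w)+\langle c,\cdot-w\rangle-\varepsilon$. Since $S$ is skew, this implies $c+Sw\in G^\varepsilon w$.

The next lemma uses the error measure of the hybrid proximal extragradient method [16]. It shows that such errors accumulate in squares relative to an exact proximal trajectory.

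**Lemma 2.1.** *If $\zeta-\zeta^+\in A^\varepsilon w$ and $p^+=(I+A)^{-1}p$, then*
$$\|\zeta^+-p^+\|^2\le\|\zeta-p\|^2+\|\zeta^+-w\|^2+2\varepsilon.$$

*Proof.* Put $d=(\zeta-\zeta^+)-(p-p^+)$. Since $p-p^+\in Ap^+$, we have $\langle d,w-p^+\rangle\ge-\varepsilon$. Therefore
$$\|\zeta-p\|^2-\|\zeta^+-p^+\|^2=2\langle d,w-p^+\rangle+2\langle d,\zeta^+-w\rangle+\|d\|^2\ge-2\varepsilon-\|\zeta^+-w\|^2.\qquad\square$$

## 3 Perspective from the second-order system

### 3.1 The bilinear example

Consider the example $\Phi=x-xy+y$ of [9, 11], started at $(0,1)$. We compare PDHG with the bounded solution of
$$\widetilde P(\dot Z-\gamma s\ddot Z)+GZ=0,\qquad \widetilde P\in\{I,P\},\quad\gamma\ge0.$$

**Proposition 3.1.** *In this example $\|z_1-z_0\|=s$, and*
$$\liminf_{s\to0}\ \sup_k\|z_k-Z(ks)\|\ \ge\ \sup_{\theta>0}|e^{-\theta/2}-e^{-\gamma\theta}|,$$
*which is positive unless $\gamma=\frac12$. For $\gamma=0$ and $s<1$, the solution is periodic for both choices of $\widetilde P$. For $\gamma=\frac12$ and $\widetilde P=I$, we have $\sup_k\|z_k-Z(ks)\|\ge s/2-o(s)$.*

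*Proof.* Move the saddle point $(1,1)$ to the origin. Then $F=-1$, $G=S$, $z_0=(-1,0)$ and $z_1=(-1,s)$. The matrix $\widetilde P^{-1}S$ is skew in the $\widetilde P$-inner product. Its square is $-\nu^2I$, where $\nu=(\det\widetilde P)^{-1/2}=1+O(s^2)$, so we may identify it with multiplication by $i\nu$.

By (1.1), $\|z_k\|_P^2=(1-s^2)^k$. The bounded solution is $Z(t)=e^{\lambda t}z_0$, where
$$\lambda-\gamma s\lambda^2+i\nu=0,\qquad \lambda=-i\nu-\gamma s+O(s^2).$$
For $k=\lfloor\theta/s^2\rfloor$ we get $\|z_k\|\to e^{-\theta/2}$ and $\|Z(ks)\|\to e^{-\gamma\theta}$. If $\gamma=0$, then $\lambda=-i\nu$ exactly.

For the last claim let $ks\to\pi/4$, so that $x_ky_k\to-\frac12$. Then
$$\|z_k\|^2=\|z_k\|_P^2-2sx_ky_k=e^{-ks^2}+s+o(s),$$
whereas $\|Z(ks)\|^2=e^{-ks^2}+o(s)$. $\square$

In particular, the corrections do not eliminate periodic orbits in continuous time, contrary to the interpretation in [11]. The Lyapunov function $\|Z-z^\star\|_P^2$ is constant on this example.

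### 3.2 Well-posedness and Lyapunov analysis

Let $A$ be any maximal monotone operator. A *solution* is a function $u\in H^2_{\rm loc}([0,\infty))$ with bounded derivative such that
$$a:=\tfrac12\ddot u-\dot u\in Au\quad\text{a.e.}$$

First take any $u,\tilde u\in H^2_{\rm loc}$ whose derivatives grow at most polynomially, and define $a,\tilde a$ by the same formula. Put
$$e=u-\tilde u,\qquad\psi=\|e\|^2,\qquad Q=\|\dot e\|^2+2\langle a-\tilde a,e\rangle.$$
Then $\frac12\ddot\psi-\dot\psi=Q$. Since $e^{-2t}\dot\psi\to0$, integration gives
$$\dot\psi(t)=-2\int_t^\infty e^{-2(r-t)}Q(r)\,dr.\tag{3.1}$$
If both functions satisfy the inclusion, then $Q\ge0$. Integrating (3.1) proves the following.

**Lemma 3.2.** *For two such functions satisfying the inclusion, $\|e(t)\|$ is nonincreasing, and*
$$\int_0^\infty(1-e^{-2t})\big(\|\dot e\|^2+2\langle a-\tilde a,e\rangle\big)dt\le\|e(0)\|^2.\tag{3.2}$$

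**Theorem 3.3.** *Let $v_0\in Az_0$ and $V=\|v_0\|$. There is exactly one solution with $u(0)=z_0$. Its speed $\|\dot u\|$ is nonincreasing, and*
$$\|\dot u\|\le V,\qquad\int_0^\infty\|\ddot u\|^2dt\le V^2.\tag{3.3}$$
*If $0\in Az^\star$, then for $t>\frac12$,*
$$\|\dot u(t)\|^2\le\frac{\|z_0-z^\star\|^2}{t-1/2}.\tag{3.4}$$

*Proof.* Lemma 3.2 gives uniqueness. Applied to $u(\cdot+r)$ and $u$, it shows that the speed is nonincreasing. Applied to $u$ and the constant $z^\star$, it then gives (3.4). For existence and (3.3) we use Yosida approximation, without assuming that $A$ has a zero.

*Regularized problem.* Let $J_\lambda=(I+\lambda A)^{-1}$, $A_\lambda=(I-J_\lambda)/\lambda$ and $\kappa=\sqrt{1+2/\lambda}$. The operator $-\frac12\partial_t^2+\partial_t+\lambda^{-1}$, with a Dirichlet condition at $0$, has the nonnegative Green kernel
$$\mathcal K(t,r)=\kappa^{-1}e^{t-r}\big(e^{-\kappa|t-r|}-e^{-\kappa(t+r)}\big).$$
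It satisfies $\mathcal K[1+t/\lambda]=t$ and $\mathcal K[e^{t/2}]\le e^{t/2}/(\frac38+\frac1\lambda)$. Also $\|J_\lambda(z_0+w)-z_0\|\le\|w\|+\lambda V$. Hence the map
$$w\mapsto\lambda^{-1}\mathcal K[J_\lambda(z_0+w)-z_0]$$
preserves the set of continuous $w$ with $\|w(t)\|\le Vt$, and is a contraction for the norm $\sup_te^{-t/2}\|w(t)\|$.

Its fixed point gives a $C^2$ function $u_\lambda=z_0+w$ with
$$\tfrac12\ddot u_\lambda-\dot u_\lambda=a_\lambda:=A_\lambda u_\lambda.$$
The kernel formula shows that $\dot u_\lambda$ grows at most linearly. By Lemma 3.2 for $A_\lambda$, its norm is nonincreasing, and therefore at most $V$.

*Second derivative.* The function
$$\chi=\|a_\lambda\|^2-\tfrac14\|\ddot u_\lambda\|^2=\|\dot u_\lambda\|^2-\langle\dot u_\lambda,\ddot u_\lambda\rangle$$
is locally Lipschitz. It is nonnegative because the speed is nonincreasing, and $\chi(0)\le V^2$. Monotonicity of $A_\lambda$ gives, almost everywhere,
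$$\dot\chi=-\|\ddot u_\lambda\|^2-2\langle\dot a_\lambda,\dot u_\lambda\rangle\le-\|\ddot u_\lambda\|^2.$$
So $u_\lambda$ satisfies (3.3).

*Passage to the limit.* Since $a_\lambda\in A(u_\lambda-\lambda a_\lambda)$, the pair $u_\lambda,u_\mu$ satisfies
$$Q\ge2\langle a_\lambda-a_\mu,\lambda a_\lambda-\mu a_\mu\rangle\ge-(\lambda+\mu)(\|a_\lambda\|^2+\|a_\mu\|^2).$$
Using $\|a_\lambda\|^2\le\frac12\|\ddot u_\lambda\|^2+2V^2$ in (3.1) gives $\|u_\lambda(t)-u_\mu(t)\|^2\le6(\lambda+\mu)V^2t$.

Thus $u_\lambda\to u$ locally uniformly and weakly in $H^2_{\rm loc}$, and $u$ satisfies (3.3). On bounded intervals, $a_\lambda\rightharpoonup a$ and $u_\lambda-\lambda a_\lambda\to u$ in $L^2$. The extension of $A$ to $L^2$ is maximal monotone, so its graph is closed under this convergence [2]. Hence $a\in Au$ a.e. $\square$

### 3.3 Comparison with the proximal point method

**Theorem 3.4.** *In the setting of Theorem 3.3, let $p_k=(I+A)^{-k}z_0$. For every $k\ge0$,*
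$$\|u(k)-p_k\|\le V\qquad\text{and}\qquad\|u(k)-p_k\|\le3\|p_1-p_0\|.$$

*Proof.* For $k\ge0$ put $\zeta_k=u(k+\frac12)-\frac12\dot u(k+\frac12)$. For $k\ge1$ put $I_k=[k-\frac12,k+\frac12]$ and $w_k=\int_{I_k}u$. Then $\zeta_{k-1}-\zeta_k=\int_{I_k}a$.

Averaging the monotonicity inequality over $I_k$, as in the transportation formula of [4], gives $\zeta_{k-1}-\zeta_k\in A^{\varepsilon_k}w_k$ with
$$2\varepsilon_k=\iint_{I_k\times I_k}\langle a(t)-a(t'),u(t)-u(t')\rangle\,dt\,dt'.$$
Apply (3.2) to $u(\cdot+r)$ and $u$, whose initial distance is at most $rV$. This yields
$$\sum_{k\ge1}2\varepsilon_k\le2\int_0^1\!\!\int_{1/2}^\infty\langle a(t+r)-a(t),u(t+r)-u(t)\rangle\,dt\,dr\le\frac{V^2}{3(1-e^{-1})}\le0.53V^2.$$
Taylor's formula at $k+\frac12$ gives
$$u(k)-\zeta_k=\int_0^{1/2}r\,\ddot u(k+r)\,dr,\qquad w_k-\zeta_k=\int_0^1\tfrac{r^2}2\,\ddot u(k-\tfrac12+r)\,dr.$$
The squared norms are at most $\frac1{24}\int_k^{k+1/2}\|\ddot u\|^2$ and $\frac1{20}\int_{I_k}\|\ddot u\|^2$, respectively. The first bound at $k=0$ controls $\zeta_0-p_0$.

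Lemma 2.1 and (3.3) now give $\|\zeta_k-p_k\|^2\le(\frac1{20}+0.53)V^2$. Hence
$$\|u(k)-p_k\|\le\big(\sqrt{0.58}+1/\sqrt{24}\big)V\le V.$$

For the second estimate, let $\tilde u$ be the solution starting at $p_1$. Since $p_0-p_1\in Ap_1$, each of $\|u(k)-\tilde u(k)\|$, $\|\tilde u(k)-p_{k+1}\|$ and $\|p_{k+1}-p_k\|$ is at most $\|p_1-p_0\|$. $\square$

When $s\|F\|<1$, we may take $A=sP^{-1}G$ in the $P$-inner product. The solution of $P(\dot Z-\frac s2\ddot Z)+GZ\ni0$ then satisfies
$$\|z_k-Z(ks)\|_P\le3\|z_1-z_0\|_P.$$
This system keeps both the inertia and the corrections, and agrees with (1.2) up to a term of order $s^2$. We show next that the corrections can be dropped.

## 4 Approximation of PDHG

In this section $s=1$ and $\|F\|\le1$, so $\|\cdot\|_P$ may be only a seminorm. Completing squares shows that the two components of $Pz$ satisfy
$$\|(Pz)_x\|,\ \|(Pz)_y\|\le\|z\|_P\le\sqrt2\|z\|.\tag{4.1}$$
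Let $T$ be the PDHG map. For $k\ge1$, (1.1) says
$$P\Delta z_k+Sz_k+c_k=0,\qquad c_k=(a_k,b_k)\in\partial f(x_k)\times\partial g^\star(y_k).\tag{4.2}$$
Put $M(i,j)=\langle c_i-c_j,z_i-z_j\rangle$ and $m_k=M(k,k-1)$. The $x$-part and the $y$-part of $M(i,j)$ are both nonnegative.

### 4.1 Monotonicity

The first identity below is the known contraction property of PDHG [10]. We also need Euclidean estimates that remain valid at $\|F\|=1$.

**Lemma 4.1.** *Let $e=z-z'$, $e^+=Tz-Tz'$ and $M=\langle c-c',e^+\rangle$, where $c,c'$ are the subgradients in (4.2) at $Tz,Tz'$. Then*
$$\|e^+\|_P^2+\|e^+-e\|_P^2+2M=\|e\|_P^2,\tag{4.3}$$
*and each component of $e^+$ has norm at most $\|e\|_P$.*

*Proof.* We have $P(e^+-e)+Se^++c-c'=0$. Pairing with $e^+$ gives $\langle P(e^+-e),e^+\rangle=-M$, which is (4.3).

Write $e^+=(\xi,\eta)$. Nonexpansiveness of $\operatorname{prox}_f$ gives $\|\xi\|\le\|(Pe)_x\|\le\|e\|_P$. The second row of the equation can be written as
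$$\eta-(b-b')=\big(P(2e^+-e)\big)_y.\tag{4.4}$$
Consequently
$$\|\eta\|^2\le\|2e^+-e\|_P^2+2\langle\eta,b-b'\rangle\le\|e\|_P^2-4M+2M\le\|e\|_P^2.\qquad\square$$

**Lemma 4.2.** *Let $R=\|z_1-z_0\|_P$. Then $\|\Delta z_k\|_P$ is nonincreasing, $\|\Delta y_k\|\le R$ for $k\ge2$, and*
$$2\sum_{k\ge1}M(k+j,k)\le j^2R^2\quad(j\ge1),\qquad\sum_{k\ge3}\|\Delta^2y_k\|^2\le9R^2.$$

*Proof.* Apply Lemma 4.1 to the trajectory and its shift by $j$ steps. For $j=1$ we obtain the first two claims and
$$\sum_{k\ge2}\big(\|\Delta^2z_k\|_P^2+2m_k\big)\le R^2.$$
For general $j$ we obtain $2\sum_kM(k+j,k)\le\|z_j-z_0\|_P^2\le j^2R^2$.

Taking differences in (4.4) gives, for $k\ge3$,
$$\Delta^2y_k-\Delta^2b_k=\big(P(2\Delta^2z_k-\Delta^2z_{k-1})\big)_y.$$
Moreover,
$$\langle\Delta^2y_k,\Delta^2b_k\rangle=2\langle\Delta y_k,\Delta b_k\rangle+2\langle\Delta y_{k-1},\Delta b_{k-1}\rangle-\langle y_k-y_{k-2},b_k-b_{k-2}\rangle,$$
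which is at most $2(m_k+m_{k-1})$. Therefore
$$\sum_{k\ge3}\|\Delta^2y_k\|^2\le9\sum_{k\ge2}\|\Delta^2z_k\|_P^2+8\sum_{k\ge2}m_k\le9R^2.\qquad\square$$

### 4.2 Removing the corrections

So far only monotonicity has been used. Convexity enters through the next lemma.

**Lemma 4.3.** *Let $\varphi$ be proper and convex, and let $b_k\in\partial\varphi(y_k)$ for $k\ge1$. Suppose that*
$$2\sum_{k\ge1}\langle b_{k+j}-b_k,y_{k+j}-y_k\rangle\le j^2R^2\quad\text{for all }j\ge1.$$
*Define $\hat b_1=b_1$ and $\hat b_k=\frac12(\hat b_{k-1}+b_k)$. Then for $k\ge2$, $\hat b_k$ is an $\varepsilon_k$-subgradient of $\varphi$ at $y_{k-1}$, where $\sum_{k\ge2}2\varepsilon_k\le\frac72R^2$.*

*Proof.* The vector $b_i$ is a $D_{l,i}$-subgradient at $y_l$, where
$$0\le D_{l,i}:=\varphi(y_l)-\varphi(y_i)-\langle b_i,y_l-y_i\rangle\le\langle b_l-b_i,y_l-y_i\rangle.$$
Now $\hat b_k=\sum_{i\le k}\pi_{k,i}b_i$ is a convex combination with $\pi_{k,k}=\frac12$ and $\pi_{k,i}\le2^{i-k}$. Take $\varepsilon_k=\sum_i\pi_{k,i}D_{k-1,i}$. The term $i=k-1$ vanishes. Summing the terms $i=k$ and $i=k-1-j$ separately gives
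$$\sum_k2\varepsilon_k\le\Big(\tfrac12+\sum_{j\ge1}j^22^{-j-1}\Big)R^2=\tfrac72R^2.\qquad\square$$

**Theorem 4.4.** *Let $s\|F\|\le1$ and $p_0=z_0$. For every $k\ge0$,*
$$\|z_k-p_k\|\le8\|z_1-z_0\|.$$
*If $z_0\in\operatorname{dom}G$ and $Z$ solves (1.3), then also*
$$\|z_k-Z(ks)\|\le14\|z_1-z_0\|,\qquad\|z_1-z_0\|\le3s\operatorname{dist}(0,Gz_0).\tag{4.5}$$

*Proof.* Let $r=\|z_1-z_0\|$, so that $R\le\sqrt2r$. By Lemma 4.2, Lemma 4.3 applies with $\varphi=g^\star$. Put $W_k=Fx_k-\hat b_k$. Then $W_1=(P\Delta z_1)_y$, and for $k\ge2$,
$$2W_k-W_{k-1}=F(2x_k-x_{k-1})-b_k=\Delta y_k.\tag{4.6}$$
By induction $\|W_k\|\le R$. Also $\|\Delta W_2\|=\frac12\|\Delta y_2-W_1\|\le R$. For $k\ge3$, taking differences in (4.6) gives
$$\|\Delta W_k\|^2\le\tfrac12\|\Delta W_{k-1}\|^2+\tfrac12\|\Delta^2y_k\|^2.$$
Summing over finite ranges, we obtain
$$\sum_{k\ge2}\|\Delta W_k\|^2\le2\|\Delta W_2\|^2+\sum_{k\ge3}\|\Delta^2y_k\|^2\le11R^2.\tag{4.7}$$

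Define $\zeta_k=(x_k,y_k-W_k)$ and $w_k=(x_k,y_{k-1})$. For $k\ge2$, (4.2) and (4.6) give
$$\zeta_{k-1}-\zeta_k=(a_k+F^\top y_{k-1},-W_k)=(a_k,\hat b_k)+Sw_k\in G^{\varepsilon_k}w_k$$
and $\zeta_k-w_k=(0,\Delta W_k)$.

For the first step, $z_1=(I+G)^{-1}(z_0+(I-P)\Delta z_1)$ and $\|I-P\|\le1$. Thus $\|z_1-p_1\|\le r$ and $\|\zeta_1-p_1\|\le r+R$. Lemma 2.1 yields
$$\|\zeta_k-p_k\|^2\le(r+R)^2+11R^2+\tfrac72R^2\le36r^2.$$
Hence $\|z_k-p_k\|\le6r+R\le8r$. Since $\|p_1-p_0\|\le2r$, Theorem 3.4 adds at most $6r$, which proves the first bound in (4.5).

Finally, let $v\in Gz_0$. Nonexpansiveness of the two proximal maps gives $\|\Delta x_1\|\le\|v_x\|$ and $\|\Delta y_1\|\le\|v_y\|+2\|v_x\|$. So $r\le3\|v\|$. $\square$

PDHG is also defined for general maximal monotone operators, with resolvents in place of proximal maps. The theorem does not extend to that setting.

**Proposition 4.5.** *Fix $s\|F\|=\kappa\in(0,1]$. If $\partial f$ and $\partial g^\star$ may be replaced by linear monotone operators on $\mathbb R^2$, then the ratio $\sup_k\|z_k-p_k\|/\|z_1-z_0\|$ is unbounded.*

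*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $F=\kappa$, let both operators be multiplication by $i(\kappa+\eta)$, and let $\eta\to0$. PDHG has a nonzero trajectory $z_k=(1-d)^{-k}z_0$ whenever
$$(d+i\kappa+i\eta)^2+\kappa^2(1-d^2)=0.$$
One root is $d=-i\eta+\frac{i\kappa}2\eta^2+O(\eta^3)$, with $z_0=(1,-i)+O(\eta)$. The first step is $O(\eta)$.

Since $G(1,-i)=i\eta(1,-i)$, nonexpansiveness gives $p_k=(1+i\eta)^{-k}(1,-i)+O(\eta)$ uniformly in $k$. At $k=\lfloor\eta^{-2}\rfloor$,
$$\|z_k-p_k\|\to\sqrt2\,e^{-1/2}\,|e^{i\kappa/2}-1|>0.\qquad\square$$

By Theorem 3.4, the comparison with (1.3) fails on the same examples.

## 5 Convergence rates of PDHG

Fix $s$ with $s\|F\|\le1$, and assume that a saddle point exists. Let $d(z)$ be the distance from $z$ to the set of saddle points. Let $\mathcal D$ be the closure of $\operatorname{dom}G$, which is convex.

By Lemma 3.2, the map $z_0\mapsto Z(s)$ extends to a nonexpansive map $\Theta:\mathcal D\to\mathcal D$, and $\Theta^kz_0=Z(ks)$. We compare the three maps $T$, $J=(I+sG)^{-1}$ and $\Theta$. All estimates extend from $\operatorname{dom}G$ to $\mathcal D$ by continuity.

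**Lemma 5.1.** *There is an absolute constant $K$ such that, for all $U,\widehat U\in\{T,J,\Theta\}$, $z\in\mathcal D$ and $n\ge2$,*
$$\sup_{k\ge0}\|\widehat U^{k+n}z-U^k\widehat U^nz\|\le K\,d(z)/\sqrt n.$$

*Proof.* Put $w=\widehat U^nz$. By Theorem 4.4, it suffices to bound $\|Tw-w\|$ by an absolute multiple of $d(z)/\sqrt n$.

If $\widehat U=T$, sum (4.3) against a saddle point. Monotonicity of $\|\Delta z_k\|_P$ gives $n\|\Delta z_n\|_P^2\le2d(z)^2$, and Lemma 4.1 gives $\|Tw-w\|\le\sqrt2\|\Delta z_n\|_P$.

If $\widehat U=J$, firm nonexpansiveness likewise gives $n\|\Delta p_n\|^2\le d(z)^2$. Since $-\Delta p_n\in Gw$, (4.5) applies.

If $\widehat U=\Theta$, put $V=\|\dot u(n-1)\|$. Apply (3.2) to $u(n-1+r+\cdot)$ and $u(n-1+\cdot)$, divide by $r^2$, and let $r\to0$. This gives $\int_n^{n+1}\|\ddot u\|^2\le2V^2$. So some $t\in[n,n+1]$ has $a(t)\in Gu(t)$ and $\|a(t)\|\le2V$. The map $T-I$ is $3$-Lipschitz by Lemma 4.1, so (4.5) gives
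$$\|Tw-w\|\le3\|w-u(t)\|+3\|a(t)\|\le9V.$$
Now use (3.4). $\square$

Thus each orbit of one map is an almost-orbit of the other two, in the terminology of [1]. Part (i) below is the usual consequence of that property. Part (ii) also uses the factor $d(z)$ in the lemma. Define the worst-case error on the given problem by
$$\phi_U(k)=\sup\{d(U^kz):z\in\mathcal D,\ d(z)\le1\}.$$

**Theorem 5.2.**

*(i) If all orbits of one of $T,J,\Theta$ converge in norm, the same holds for the other two.*

*(ii) Let $q>0$. If $k^q\phi_U(k)$ is bounded for one $U\in\{T,J,\Theta\}$, then it is bounded for all three, and its upper and lower limits do not depend on $U$.*

*Proof.* (i) By Lemma 5.1, for every $\varepsilon>0$ a tail of a given orbit lies within $\varepsilon$ of a convergent sequence. The orbit is therefore Cauchy.

(ii) Let $k^q\phi_U(k)$ be bounded, and let $\widehat U$ be another of the three maps.

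*Step 1: $\phi_{\widehat U}\to0$.* Let $|\cdot|$ be $\|\cdot\|_P$ if $U=T$, and $\|\cdot\|$ otherwise. Then $U$ is nonexpansive for $|\cdot|$, and
$$|z|\le\sqrt2\|z\|,\qquad\|Uz-Uz'\|\le\sqrt2|z-z'|.$$
Let $\delta$ be the $|\cdot|$-distance to the saddle points. If $w\in\mathcal D$ and $z^\star$ is a saddle point with $|w-z^\star|<4$, then $w'=z^\star+\frac16(Uw-z^\star)$ lies in $\mathcal D$ and has $d(w')\le1$. Comparing the orbits of $Uw$ and $w'$ gives
$$\delta(U^{k+1}w)\le\tfrac56\delta(w)+\sqrt2\,\phi_U(k)\qquad\text{whenever }\delta(w)<4.$$
Iterate this with $k$ large and fixed, and then let $k\to\infty$. It follows that $d(U^nw)\to0$ uniformly over $w\in\mathcal D$ with $d(w)\le2$.

The same norm inequalities for $\widehat U$ give $d(\widehat U^nz)\le2d(z)$. Lemma 5.1 now implies $\phi_{\widehat U}\to0$.

*Step 2: comparison of rates.* For large $n$ we have $\phi_{\widehat U}(2n)\le1$. Lemma 5.1, applied at the point $\widehat U^nz$, then gives
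$$\phi_{\widehat U}(k+2n)\le\phi_U(k)+Kn^{-1/2}\phi_{\widehat U}(n).\tag{5.1}$$
Fix $\eta\in(0,\frac12)$, and take $n=\lfloor\eta N\rfloor$ and $k=N-2n$. With $B_N=\max_{j\le N}j^q\phi_{\widehat U}(j)$, (5.1) gives
$$N^q\phi_{\widehat U}(N)\le(N/k)^q\,k^q\phi_U(k)+O(N^{-1/2})B_N.$$
Hence $B_N$ is bounded, and the last term tends to zero. Letting $N\to\infty$ and then $\eta\to0$ gives
$$\limsup N^q\phi_{\widehat U}(N)\le\limsup k^q\phi_U(k).$$
For the lower limits, use (5.1) with $n=\lfloor\eta k\rfloor$ along a subsequence attaining $\liminf k^q\phi_U(k)$, and again let $\eta\to0$. Exchanging $U$ and $\widehat U$ proves both equalities. $\square$

## 6 Extension: Two step sizes, optimistic gradient and extragradient

PDHG with primal step $\tau$ and dual step $\sigma$ reduces to the case $s=1$ under the substitution $x=\sqrt\tau x'$, $y=\sqrt\sigma y'$. Theorems 4.4 and 5.2 therefore apply to the rescaled problem whenever $\tau\sigma\|F\|^2\le1$. The corresponding norm is $(\|x\|^2/\tau+\|y\|^2/\sigma)^{1/2}$.

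Next consider the optimistic method
$$z_k=\operatorname{prox}_{sh}\big(z_{k-1}-sS(2z_{k-1}-z_{k-2})\big),\qquad z_{-1}=z_0,\tag{6.1}$$
and the extragradient method
$$w_k=\operatorname{prox}_{sh}(z_{k-1}-sSz_{k-1}),\qquad z_k=\operatorname{prox}_{sh}(z_{k-1}-sSw_k).\tag{6.2}$$

**Theorem 6.1.** *Let $L=s\|F\|$, with $L<\frac12$ for (6.1) and $L<1$ for (6.2). Let $p_0=z_0\in\operatorname{dom}G$, and let $Z$ solve (1.3). There is a constant $K_L$, depending only on $L$, such that for all $k$,*
$$\|z_k-p_k\|+\|z_k-Z(ks)\|\le K_L\|z_1-z_0\|.$$

*Proof.* Put $r=\|z_1-z_0\|$, and let $\lesssim$ hide constants depending only on $L$. By Theorem 3.4 it suffices to prove $\sup_k\|z_k-p_k\|\lesssim r$. Let $c_k\in\partial h(z_k)$ be the subgradient produced by the update of $z_k$, and define $M(i,j)$ and $m_k$ as before.

*The optimistic method.* For $e_k=z_{k+j}-z_k$ and $k\ge1$,
$$\Delta e_k+Se_k-S\Delta^2e_k+c_{k+j}-c_k=0.$$
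Following the Lyapunov function of [13], set
$$\mathcal E_k=\|e_k\|^2-2\langle S\Delta e_k,e_k\rangle+L\|\Delta e_k\|^2\ge(1-L)\|e_k\|^2.$$
Pair the equation with $2e_k$ and apply Young's inequality to $2\langle S\Delta e_{k-1},\Delta e_k\rangle$. This gives
$$\mathcal E_k+(1-2L)\|\Delta e_k\|^2+2M(k+j,k)\le\mathcal E_{k-1}.$$
For $j=1$ we have $\mathcal E_0=(1+L)r^2$, so $\|\Delta z_k\|\lesssim r$ and $\sum\|\Delta^2z_k\|^2\lesssim r^2$. For general $j$ it follows that $\mathcal E_0\lesssim j^2r^2$. Lemma 4.3 thus applies to $h$ and $(z_k,c_k)$, and yields averages $\hat c_k$ with $\sum\varepsilon_k\lesssim r^2$.

Put $W_k=-Sz_{k-1}-\hat c_k$ and $\zeta_k=z_k-W_k$. Then $W_1=\Delta z_1$ and $2W_k-W_{k-1}=\Delta z_k$. As in (4.7), $\|W_k\|\lesssim r$ and $\sum\|\Delta W_k\|^2\lesssim r^2$. For $k\ge2$,
$$\zeta_{k-1}-\zeta_k=\hat c_k+Sz_{k-1}\in G^{\varepsilon_k}z_{k-1},\qquad\zeta_k-z_{k-1}=\Delta W_k.$$
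Finally, $\zeta_1=z_0$ and $z_1=J(z_0+S\Delta z_1)$, so $\|\zeta_1-p_1\|\le2r$. Lemma 2.1 finishes this case.

*The extragradient method.* Put $\alpha_k=w_k-z_{k-1}$ and $\beta_k=z_k-w_k$, so that $\|\beta_k\|\le L\|\alpha_k\|$. The updates give
$$c_k'=-\alpha_k-Sz_{k-1}\in\partial h(w_k),\qquad c_k=-\Delta z_k-Sw_k,\qquad v_k:=c_k+Sz_k=-\Delta z_k+S\beta_k.$$
Let $D(z,z_i)=h(z)-h(z_i)-\langle c_i,z-z_i\rangle\ge0$, and define $D(z,w_i)$ in the same way using $c_i'$. Then $z_{k-1}-z_k\in G^{\varepsilon_k}w_k$ with $\varepsilon_k=D(w_k,z_k)$. By Lemma 2.1, it suffices to show
$$\sum_{k\ge1}(\|\beta_k\|^2+\varepsilon_k)\lesssim r^2.$$

For $k\ge2$, let $\Gamma_k=D(w_k,z_{k-1})+D(z_k,w_k)+D(z_{k-1},z_k)$. The function values cancel, leaving
$$\Gamma_k=-\langle v_{k-1},\alpha_k\rangle+\langle\alpha_k,\beta_k\rangle-\|\alpha_k+\beta_k\|^2-\langle S\alpha_k,\beta_k\rangle.$$
Expanding squares gives the identity behind the known monotonicity of the residual [5, 17]:
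$$\|v_{k-1}\|^2-\|v_k\|^2=\|v_{k-1}+\alpha_k\|^2+\|\beta_k\|^2-\|S\beta_k\|^2+2\Gamma_k.$$
Since $\|\alpha_1\|\le r/(1-L)$, we have $\|v_1\|\lesssim r$. Hence $\|v_{k-1}+\alpha_k\|^2$, $\|\beta_k\|^2$ and $\Gamma_k$ have sums $\lesssim r^2$. So do the squared norms of
$$\Delta v_k=-(v_{k-1}+\alpha_k)-\beta_k+S\beta_k,\qquad\Delta^2z_k=-\Delta v_k+S\Delta\beta_k,\qquad\Delta^2c_k=\Delta^2v_k-S\Delta^2z_k.$$
Furthermore,
$$m_k=\langle\Delta v_k,\Delta z_k\rangle\le\tfrac12(\|v_{k-1}\|^2-\|v_k\|^2)+\langle\Delta v_k,S\beta_k\rangle.$$
Thus $m_k$ and $M(k,k-2)=2m_k+2m_{k-1}-\langle\Delta^2c_k,\Delta^2z_k\rangle$ also have sums $\lesssim r^2$.

It remains to bound $\varepsilon_k$. For $k\ge3$, take the second difference over $i=k,k-1,k-2$ of
$$D(w_k,z_i)=D(z_k,z_i)+h(w_k)-h(z_k)+\langle c_i,\beta_k\rangle.$$
Dropping nonpositive terms gives
$$\varepsilon_k\le2D(w_k,z_{k-1})+D(z_k,z_{k-2})+\langle\Delta^2c_k,\beta_k\rangle\le2\Gamma_k+M(k,k-2)+\langle\Delta^2c_k,\beta_k\rangle,$$
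whose sum is $\lesssim r^2$. For $k=1,2$, use
$$\varepsilon_k\le\langle c_k-c_k',\beta_k\rangle=-\langle\beta_k+S\alpha_k,\beta_k\rangle\lesssim r^2.\qquad\square$$

## 7 Conclusion and discussion

Of the two $O(s)$ terms in the expansion of PDHG, the negative inertia governs the long-time behavior. Li and Shi attribute the $O(1/N)$ residual rate to the numerical error of the implicit scheme. The inertial term is the continuous form of that error, and (3.4) recovers the rate from it. The corrections make each iteration cheap, and for convex objectives they move the trajectory by only a bounded number of first steps.

We have not determined the best constant in the first estimate of (4.5), which lies between $\frac12$ and $14$. Our removal of the corrections uses the bilinear form of the coupling, and we do not know whether it extends to nonlinear convex-concave couplings. It is also natural to ask whether relaxed PDHG is described by (1.3) with a different mass.
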